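# Workspace or Weights: The Limits of Summary-Based In-Context Learning on Manifold Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Seo and Kim showed that a transformer can attain the minimax rate for in-context regression on a growing mixture of manifolds. Their network pools the prompt into a fixed number of averages, stores the manifolds in its weights, and requires them to be separated by the regression bandwidth $h$. We determine how far these three features can be improved together.

Consider $K$ manifolds of dimension $d$, codimension at least two, smoothness $\beta$ and separation $\delta$, each carrying about $N$ examples of an $\alpha$-Hölder task. Suppose that the geometry is not stored, and that the prompt is read through $W\gtrsim K$ bits of adaptive, query-dependent summaries. When $N\delta^{d/\beta}$ is at least logarithmic, the minimax risk is, up to logarithmic factors,
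$$N^{-2\alpha/(2\alpha+d)}+\frac{1}{W\,N\delta^{d/\beta}} .$$
If the geometry may be stored, the classical rate requires either about $(h/\delta^{1/\beta})^d$ bits of summaries or about $K\delta^{-d/\beta}$ bits in the weights. The lower bound extends to heterogeneous mixtures. It covers uniform-attention and latent-workspace transformers in exact arithmetic. Unrestricted self-attention needs neither resource.

## 1 Introduction

In nonparametric in-context learning, a network receives examples $(X_i,Y_i)_{i\le n}$ of an unknown function and predicts its value at a query $x$. Transformers can do this at the minimax rate on Euclidean domains [2, 3] and on a single manifold [4]. Seo and Kim [1] extended the theory to mixtures of manifolds that grow with $n$.

Very little information passes between tokens in their construction. Attention only broadcasts vectors of fixed dimension and averages them. Their experiments have a similar pattern: 32 workspace tokens read a context of 40,000 examples. Such bottlenecks avoid the quadratic cost of self-attention, and they also occur in latent-array models [5] and linear attention [6].

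Two conditions support the guarantee in [1]. The manifolds are built into the weights, and they lie so far apart that a regression window meets only one of them. This suggests the following question.

> *As the components move closer together, how much geometry must a summary-based learner either carry through its workspace or hold in its weights?*

### 1.1 Contribution

- **Aggregate lower bound.** We add to the rate of [1] a term that depends on the summary budget and on the stored information. It holds for any number of adaptive rounds and any computation within tokens (Theorem 1).
- **Matching estimators.** For balanced mixtures we attain the bound up to logarithms when nothing is stored, with $K$ allowed to grow polynomially. We also identify the storage that restores the classical rate (Theorem 2, Corollary 1).
- **Transformer realization.** For bounded $K$, three uniform-attention layers with logarithmic summaries remain minimax down to separation $h^\beta$, with no stored geometry. Polynomially below $h^\beta$, a bottleneck needs polynomially large summaries or storage. Self-attention does not (Theorem 3).

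**Relation to prior results.** The lower bounds of [1] concern a fixed geometry and do not restrict the architecture. Raj and Reddy [6] study adaptive pooled summaries for linear regression under structured priors. Sanford, Hsu and Telgarsky [7] use communication complexity to separate self-attention from its efficient variants, and Opazo [8] bounds cross-token channels. Those two works treat discrete retrieval tasks, whereas our prompt is an i.i.d. regression sample in fixed dimension.

Communication and memory bounds for nonparametric regression [9, 10] concern recovery of the whole function. On a Euclidean domain that difficulty disappears once the query is known, since a few local moments then suffice. Arias-Castro, Chen and Lerman [11] showed that local polynomial structure separates surfaces that are closer together than their sample points. Our estimator builds on this idea.

Our main tool is the inequality of Hadar, Liu, Polyanskiy and Shayevitz [12] for estimating correlations, which rests on [13]. The new step is a geometric reduction that makes it apply to a single i.i.d. sample.

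## 2 Problem setup

**Mixture of manifolds.** We use the model of [1], with reach bounded below and no covariate noise. Component $k\in[K]$ has a *type* $(d_k,\alpha_k,\beta_k,\pi_k)$, where $\sum_k\pi_k=1$ and $\beta_k\ge\lceil\alpha_k\rceil+1$. The smoothness indices lie in a fixed compact subset of $(0,\infty)$. The types, $K$ and $\delta$ may depend on $n$ and are known. At an integer index $m$, $C^m$ means $C^{m-1,1}$. Closed balls are written $\mathbb B(y,\varrho)$.

**Assumption 1 (Design).** Each $\mathcal M_k\subset[-L,L]^D$ is a compact connected $d_k$-manifold without boundary, with reach at least $1/L$. At each $y\in\mathcal M_k$ it has a chart
$$\Psi_y(u)=y+u+G_y(u),\qquad u\in T_y\mathcal M_k,\quad \|u\|<1/(4L).$$
Here $G_y$ is normal-valued, with $G_y(0)=0$ and $DG_y(0)=0$. Its derivatives of orders $2,\dots,\lceil\beta_k\rceil-1$ and its $C^{\beta_k}$ seminorm are at most $L$. Distinct components are at distance at least $\delta$. Covariates have law $\sum_k\pi_k\mu_k$, where $\mu_k$ has a density in $[1/L,L]$ on $\mathcal M_k$.

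**Assumption 2 (Task).** We have $\|f\circ\Psi_y\|_{C^{\alpha_k}}\le1$ for all $y\in\mathcal M_k$. The examples are i.i.d., with $Y_i=f(X_i)+\epsilon_i$, $\mathbb E[\epsilon_i\mid X_i]=0$ and $|\epsilon_i|\le2$. The query $x$ is an independent covariate.

We call $(\mathcal M_k,\mu_k)_k$ the *design*. The risk of a predictor $g$ is $\mathbb E(g-f(x))^2$.

**Summaries and stored geometry.** Pooled summaries can be computed on separate parts of a sample and then merged. The lower bound uses only this property.

**Definition 1.** A *$(W,B)$-rule* consists of advice $A\in\{0,1\}^B$ and predictors $g_A$ with values in $[-1,1]$. The advice is any function of the design, possibly randomized. For every split of $[n]$ into two sets, the following must hold. Two parties who know $(A,x)$, and who each hold one set of examples, have a protocol of at most $W$ bits whose transcript, together with $(A,x)$, determines $g_A$ to within $1/n$.

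Let $\mathfrak R_n(W,B)$ be the minimax risk over these rules, with the supremum taken over designs, tasks and noise laws. The advice may, for example, be weights obtained by unlimited pretraining on the same design.

**Reading the scales.** Put
$$N_k=n\pi_k,\qquad h_k=N_k^{-1/(2\alpha_k+d_k)},\qquad a_k=\frac{2\alpha_k}{2\alpha_k+d_k},\qquad \lambda_k=N_k\,\delta^{d_k/\beta_k}.$$
The rate in [1] is $\mathfrak R_n=\sum_k\pi_kN_k^{-a_k}$, obtained when $\delta\gtrsim\max_kh_k$. A polynomial describes $\mathcal M_k$ to accuracy $\delta$ on a patch of radius $\delta^{1/\beta_k}$, and such a patch holds about $\lambda_k$ examples. Our results say that, up to logarithms, each bit of summary makes one more patch usable.

**Uniformity of constants.** The constants $c,C$, and those in $\lesssim$, depend only on $D$, $L$ and the range of the smoothness indices. We take $L$ to be a sufficiently large constant, and $n$ sufficiently large.

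## 3 Minimax rate under summary constraints

### 3.1 Minimax lower bound

**Theorem 1 (Lower bound).** Suppose that the components can be grouped into pairs of equal type, that $K\delta\le c$, and that $d_k\le D-2$ and $\lambda_k\ge\log n$ for all $k$. Then, for all $W\ge1$ and $B\ge0$,
$$\mathfrak R_n(W,B)\gtrsim\mathfrak R_n+\min_{\substack{B_k\ge0\\ \sum_kB_k\le B}}\ \sum_{k}\pi_k\min\Big\{\frac1{\lambda_kW\log n},\ \frac1{(\lambda_kB_k\log n)^{a_k}}\Big\}.$$

**Why an ordinary split is not enough.** Either half of an i.i.d. sample already attains the minimax rate, so dividing the prompt in half gives no bound.

We instead braid each pair of manifolds, so that hidden bits exchange the two sheets on patches of radius $\delta^{1/\beta_k}$. The task takes opposite values on the two sheets. We colour the patches with boundedly many colours and erase the signal one colour at a time. In each step, one party holds the examples of that colour, and their covariates reveal nothing about the exchanges on those patches. The other party knows the exchanges. To notice the erasure, they must detect a weak correlation between their inputs. The proof is in Appendix A.

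### 3.2 Patch estimator and upper bound

**Assumption 3 (Balanced regime).** All components have type $(d,\alpha,\beta,1/K)$, and $C\log n\le\lambda\le N^{a}$ for a large constant $C$. The subscript $k$ is dropped.

The condition $\lambda\le N^a$ means $\delta\le h^\beta$. Designs with larger separation belong to the class with $\delta=h^\beta$.

The estimator uses a small pilot sample to certify polynomial patches. It follows overlapping patches outward from the query, and then runs ridge regression on the examples they cover.

**Theorem 2 (Upper bound).** Under Assumptions 1–3:

1. If $W\ge CK\log^2n$, then $\displaystyle\mathfrak R_n(W,0)\lesssim N^{-a}+\frac{\log^2n}{\lambda W}$.
2. If $W\ge C\log n$ and $B\ge CK\delta^{-d/\beta}\log n$, then $\mathfrak R_n(W,B)\lesssim N^{-a}$.

Part 1 matches Theorem 1 within a factor $\log^3n$. The proof is in Appendix B.

**Corollary 1 (Workspace or weights).** Under the hypotheses of both theorems, put
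$$W_\star=\frac{N^a}{\lambda}=\Big(\frac{h}{\delta^{1/\beta}}\Big)^d,\qquad B_\star=K\delta^{-d/\beta}.$$
Every rule with worst-case risk $O(N^{-a})$ has
$$W\gtrsim W_\star/\log n\qquad\text{or}\qquad B\gtrsim B_\star/\log n .$$
Conversely, this risk is attained with $(W,B)=(C(K+W_\star)\log^2n,\,0)$, and also with $(W,B)=(C\log n,\,CB_\star\log n)$.

*Proof.* In any allocation, at least half of the $B_k$ are at most $2B/K$. Theorem 1 therefore gives $(\lambda W\log n)^{-1}\lesssim N^{-a}$ or $\lambda(B/K)\log n\gtrsim N$. The converse is Theorem 2. ∎

Thus a polynomial shortfall in both resources cannot be repaired by combining them.

## 4 Transformer realization

**Transformers.** We use the residual softmax-attention and ReLU blocks of [1], in exact real arithmetic. There are $n$ sample rows and $m\ge1$ workspace rows, one of which is the query row. A fixed embedding makes sample row $i$ a function of $(i,X_i,Y_i)$, and each workspace row a function of $x$. A fixed Lipschitz readout maps the final query row into $[-1,1]$.

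A transformer has *standard size* if its depth is $O(\log n)$ and the following are $n^{O(1)}$: its dimensions, head count, weights, embedded entries and readout Lipschitz constant. This includes the resource envelope of [1]. Constants below may depend on these bounds.

Each active head has a value matrix $V=V_1V_2$ with some inner dimension $\varrho$. The *summary width* is
$$w=m\sum_{\text{active heads in all layers}}(\varrho+1).$$
A *bottleneck transformer* has only two kinds of heads:

- uniform heads, whose query and key matrices vanish;
- masked heads, in which sample rows attend only to workspace rows, while workspace rows may attend to any rows.

Finally, $\nu$ designated parameters may depend on the design.

The construction in [1] is a bottleneck transformer with $w=O(1)$. The experimental model of [1] has the masked attention pattern.

**Theorem 3 (Transformers).**

(a) Every standard-size bottleneck transformer with $w\ge1$ agrees to within $1/n$ with a $(Cw\log^3n,\ C\nu\log^3n)$-rule. Theorem 1 therefore applies to it.

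(b) Under Assumptions 1–3, there are standard-size transformers with the following properties.

| Heads | Summary width | Design-dependent parameters | Worst-case risk |
|---|---|---|---|
| uniform, in three layers | at most any given $w\ge CK\log n$ | $0$ | $O\big(N^{-a}+\frac{K\log n}{\lambda w}\big)$ |
| uniform | $O(1)$ | $O(K\delta^{-d/\beta})$ | $O(N^{-a})$ |
| unrestricted softmax | $O(K\log n)$ | $0$ | $O(N^{-a})$ |

The proof is in Appendix C.

**The separation frontier.** Take $K=2$, $d\le D-2$, $\nu=0$ and polylogarithmic $w\ge C\log n$. Let $\delta=n^{-\gamma}$ with $0<\gamma<\beta/d$. Up to logarithms, the best risk of a standard-size bottleneck transformer is
$$n^{-\min\{a,\ 1-\gamma d/\beta\}}.$$
The range $\gamma\le1/(2\alpha+d)$ of [1] thus extends to $\gamma\le\beta/(2\alpha+d)$, and no further.

At the extreme $\lambda\asymp\log n$, every such transformer has risk at least an inverse power of $\log n$. Self-attention of logarithmic summary width still has risk $O(n^{-a})$.

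## 5 Discussion

Below separation $h^\beta$, the regression window contains many patches whose shapes are unrelated. A summary-based learner must either transmit those near the query or memorize those of the whole mixture. Self-attention avoids both costs because each token can examine its own neighbourhood.

Several cases remain open. The braid needs two normal directions, so Theorem 1 does not cover hypersurfaces. We do not determine the risk for $W<K$ or for intermediate amounts of advice, and logarithmic gaps remain. Our upper bounds concern balanced mixtures without covariate noise. Their embedding supplies the index and the rounded data, whereas the embedding in [1] is affine. The lower bound allows both embeddings.

# Appendix

## A Minimax lower bound

### A.1 Submodel for the lower bound

Give each pair of components its own radius $R\in[1,2]$, with distinct radii at least $3\delta$ apart. This is possible because $K\delta\le c$. Random choices for different pairs are independent. We describe one pair and drop the subscript $k$.

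**Cells and colours.** Put $r=C_0\delta^{1/\beta}$ for a large constant $C_0$. Taking $c$ small ensures $r\le1$. Let $\{u_j\}$ be a maximal $r$-separated subset of $\mathbb S^d$, and partition the sphere into cells $Q_j\subset\mathbb B(u_j,r)$. There are at most $Cr^{-d}\le Cn$ cells. Colour them greedily with $O(1)$ colours, so that centres of equal colour are more than $3r$ apart.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. Put $\psi_j(u)=\psi(\|u-u_j\|^2/r^2)$. Then $\psi_j=1$ on $Q_j$, and $\psi_j=0$ on every other cell of the same colour.

**Braided sheets.** Draw independent uniform *switches* $s_j\in\{0,1\}$. For $u\in\mathbb S^d$ and $\zeta=\pm1$, define
$$z(u)=\delta\exp\Big(\mathrm i\pi\sum_js_j\psi_j(u)\Big),\qquad
\Xi(u,\zeta)=\big((R+\zeta\operatorname{Re}z(u))\,u,\ \zeta\operatorname{Im}z(u),\ 0\big)\in\mathbb R^D .$$
The two components are $\Xi(\mathbb S^d,\pm1)$, sampled by taking the *base point* $u$ uniform. On $Q_j$, flipping $s_j$ replaces $z$ by $-z$, so it exchanges the two sheets exactly.

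Boundedly many $\psi_j$ overlap at any point, so $\|z\|_{C^\beta}\le C\delta r^{-\beta}=CC_0^{-\beta}$. Each sheet is therefore the image of a round sphere under an ambient diffeomorphism that is $C^\beta$-close to the identity, with $\beta\ge2$. The inverse function theorem gives the chart and density bounds. The reach bound follows from [14, Theorem 4.19].

We next check separation. Since $\|\Xi\|\in[R-\delta,R+\delta]$, different pairs are at least $\delta$ apart. Within a pair,
$$\|\Xi(u,1)-\Xi(u',-1)\|^2\ge|z(u)+z(u')|^2+\tfrac14\|u-u'\|^2 .$$
If $\|u-u'\|\ge2\delta$, the second term is at least $\delta^2$. Otherwise the first term is, because $|z|=\delta$ and $z$ is $\frac14$-Lipschitz. Assumption 1 follows.

**Tasks.** Given $\ell\in(0,1]$, let $\{y_\omega\}$ be a maximal $13\ell$-separated subset of $\mathbb S^d$. Put $\chi_\omega(u)=\psi(\|u-y_\omega\|^2/\ell^2)$. Draw independent uniform signs $v_\omega$, and set
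$$f(\Xi(u,\zeta))=\zeta\,\theta\sum_\omega v_\omega\chi_\omega(u),\qquad 0<\theta\le c\ell^\alpha .$$
Responses take values $\pm1$ with mean $f$. The base point is a smooth function of the ambient point, and the bumps have disjoint supports. The Hölder norm is thus at most $C\theta\ell^{-\alpha}\le1$, and Assumption 2 holds.

There are at least $c\ell^{-d}$ *cores* $\mathbb B(y_\omega,\ell)\cap\mathbb S^d$. They have equal measure, and together they cover a constant fraction of the sphere. The sets $H_\omega=\{j:\|u_j-y_\omega\|\le6\ell\}$ are disjoint. Put
$$I_\omega=I\big(A;(s_j)_{j\in H_\omega}\big),$$
with mutual information measured in nats.

### A.2 Auxiliary lemmas

The first lemma is a variant of the inequality in [12] for bounded likelihood ratios. We include a proof, following the method of [12, 13].

**Lemma A.1.** Let $(S_j,Z_j)_j$ be finitely many independent pairs of finite-valued random variables. Suppose each pair has density in $[1-\rho,1+\rho]$ with respect to the product of its marginals, where $\rho\le1/20$. Alice holds $S$, Bob holds $Z$, and both may use private randomness. Let $P^1$ be the law of the transcript $\Pi$ of a finite protocol. Let $P^0$ be its law when $S$ and $Z$ are instead independent, with the same marginals. Then
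$$\mathrm{KL}(P^1\|P^0)\le11\rho^2\,\mathcal I,\qquad \mathcal I:=I(\Pi;S\mid Z)+I(\Pi;Z\mid S).$$

*Proof.* Put
$$\Delta=I(\Pi;S)+I(\Pi;Z)-I(\Pi;S,Z)=I(S;Z)-I(S;Z\mid\Pi).$$

*Step 1: $\mathrm{KL}\le\Delta$.* Transcript probabilities factor as $\mathbb P(\Pi=t\mid s,z)=p_t(s)q_t(z)$. Let $\bar p_t=\mathbb Ep_t(S)$ and $\bar q_t=\mathbb Eq_t(Z)$, so that $P^0(t)=\bar p_t\bar q_t$. Since $\mathbb P(S=s)p_t(s)/\bar p_t$ is a probability law in $s$, Gibbs' inequality gives $I(\Pi;S)\ge\mathbb E\log(p_\Pi(S)/\bar p_\Pi)$. The same holds for $Z$. Also
$$I(\Pi;S,Z)=\mathbb E\log\frac{p_\Pi(S)q_\Pi(Z)}{P^1(\Pi)}.$$
Combining the three relations gives $\Delta\ge\mathbb E\log(P^1(\Pi)/P^0(\Pi))$.

*Step 2: reduction to one pair.* Let $V_j=(S_{<j},Z_{>j})$. The chain rule and independence of the pairs give
$$I(S;Z)=\sum_jI(S_j;Z_j\mid V_j),\qquad I(S;Z\mid\Pi)\ge\sum_jI(S_j;Z_j\mid\Pi,V_j),$$
$$\mathcal I\ge\sum_j\big[I(\Pi;S_j\mid Z_j,V_j)+I(\Pi;Z_j\mid S_j,V_j)\big].$$
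Given $V_j$, Alice can sample $S_{>j}$ privately and Bob can sample $Z_{<j}$ privately. Hence $\Pi$ is then a protocol for $(S_j,Z_j)$. It suffices to prove $\Delta\le11\rho^2\mathcal I$ for a single pair.

*Step 3: one pair.* Both $\Delta$ and $\mathcal I$ are sums over messages, each conditioned on the past. Given the past, the law of $(S,Z)$ is the original law reweighted by a product $p(s)q(z)$. The conditional kernel $\kappa$ from $S$ to $Z$ therefore satisfies
$$\kappa(\cdot\mid s)\le\gamma\,\kappa(\cdot\mid s'),\qquad \gamma=\Big(\frac{1+\rho}{1-\rho}\Big)^2.$$
For input laws $\mu,\mu'$, this gives $|\mu\kappa-\mu'\kappa|\le(\gamma-1)\mathrm{TV}(\mu,\mu')\,\mu'\kappa$ pointwise. Bounding KL by $\chi^2$ and using Pinsker's inequality,
$$\mathrm{KL}(\mu\kappa\|\mu'\kappa)\le\tfrac12(\gamma-1)^2\,\mathrm{KL}(\mu\|\mu')\le10\rho^2\,\mathrm{KL}(\mu\|\mu').$$

For a message $U$ from Alice, $U-S-Z$ is a Markov chain given the past, so $I(U;Z)\le10\rho^2I(U;S)$. This message contributes $I(U;Z)$ to $\Delta$, and $I(U;S)-I(U;Z)$ to $\mathcal I$. Bob's messages are symmetric. Finally, $10\rho^2/(1-10\rho^2)\le11\rho^2$. ∎

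**Lemma A.2.** Fix a $(W,B)$-rule. Condition on the query being $\Xi(u_0,\zeta_0)$ for given $(u_0,\zeta_0)$, with $u_0$ in the core of $\omega$. Put $T=v_\omega\zeta_0\operatorname{clip}_{[-1,1]}(g_A/\theta)$. Then
$$\mathbb ET\le C\theta\sqrt{N\ell^d}. \tag{1}$$
If $\ell\ge r$, then also
$$\mathbb ET\le C\theta\sqrt{\lambda(W+I_\omega)\log n}+\frac{C}{n\theta}. \tag{2}$$

*Proof.* Given the design, the covariates and the other signs, flipping $v_\omega$ costs at most $C\theta^2$ in KL divergence for each example in the support of $\chi_\omega$. There are $O(N\ell^d)$ such examples on average. Pinsker's inequality gives (1).

For (2), put $\rho=C_1\theta\sqrt{\lambda\log n}$ with $C_1$ large. Since $T\le1\le W$, we may assume $\rho\le1/20$.

*Hybrids.* Let $J$ index the cells that meet the support of $\chi_\omega$, and let $J_0=\{j:\psi_j(u_0)\ne0\}$. Then $|J_0|=O(1)$. Every switch that affects the query or a cell of $J$ lies in $H_\omega$.

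To *scramble* a cell is to multiply the means of all this pair's responses over that cell by one fresh uniform sign. Once every cell of $J$ is scrambled, the advice and the prompt are independent of $v_\omega$, and so $\mathbb ET=0$. We reach this law in $O(1)$ steps. The intermediate laws need not satisfy Assumption 2.

First scramble $J\cap J_0$. These cells hold $O(\lambda)$ examples on average. As in (1), $\mathbb ET$ changes by at most $C\theta\sqrt\lambda$. Then scramble $J\setminus J_0$ one colour at a time. Fix one such step, with colour class $\mathcal C$.

*The split.* Give Bob the examples of this pair whose base points lie in $\bigcup_{j\in\mathcal C}Q_j$. Give Alice all other examples. For $j\in\mathcal C$, put $S_j=(-1)^{s_j}$. For an example $i$ over $Q_j$, with base point $U_i$ and sheet $\zeta_i$, put $\zeta_i'=\zeta_iS_j$.

Condition on the following *public* variables:

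- the pair labels and base points of all examples;
- all task signs;
- the switches in $H_\omega\setminus\mathcal C$;
- the signs $\zeta'_i$ of Bob's examples.

The $\zeta_i'$ are uniform and independent of the design and advice. Thus $S$ remains uniform, and
$$I(A;S\mid\text{public})=I(A;s_{\mathcal C}\mid s_{H_\omega\setminus\mathcal C})\le I_\omega. \tag{3}$$

The public variables determine the split and the query. They also determine Bob's covariates. Indeed, on $Q_j$ the product $\zeta_iz(U_i)$ involves only $\zeta_i'$, $U_i$ and public switches.

Bob's remaining input is $Z=(Z_j)_{j\in\mathcal C}$, where $Z_j$ lists the responses over $Q_j$. Before the step, these are independent given $S$, with means
$$S_j\xi_i,\qquad \xi_i=\zeta_i'v_\omega\theta\chi_\omega(U_i).$$
The $\xi_i$ are public. After the step, $Z$ has the same marginal law but is independent of $S$.

In both cases Alice can generate everything else from $S$ and private randomness, in the same way. She draws the remaining switches, the advice, and her own examples, including any earlier scrambling. She sends $A$, and the parties then run the protocol of Definition 1. Call the whole transcript $\Pi$. With the public variables, it determines $T$ to within $1/(n\theta)$. Since $A-S-Z$ is a Markov chain,
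$$\mathcal I\le I(A;S)+2W. \tag{4}$$

*Likelihood ratios.* Because $\lambda\ge\log n$, every cell holds at most $C\lambda$ examples, except on a public event of probability $1/n$. The density of $(S_j,Z_j)$ with respect to the product of its marginals is
$$1+S_j\tanh\Lambda_j,\qquad \Lambda_j=\sum_{i\text{ over }Q_j}Y_i\operatorname{artanh}\xi_i .$$
Given $S_j$, the mean of $\Lambda_j$ is $O(\theta^2\lambda)$. Hoeffding's inequality gives $\mathbb P(|\Lambda_j|>\rho)\le n^{-2}$.

Clip $\tanh\Lambda_j$ to $[-\rho,\rho]$ in this density. The law of $Z_j$ is symmetric and $\Lambda_j$ is odd, so the result is a probability law with the same two marginals. Doing this in all cells changes the law of $(S,Z)$ by $O(1/n)$ in total variation. It preserves (3) and (4).

Now apply Lemma A.1 and Pinsker's inequality, and average over the public variables using Jensen's inequality. The step changes $\mathbb ET$ by at most $C\rho\sqrt{W+I_\omega}+C/(n\theta)$. Summing over the colours gives (2). ∎

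### A.3 Proof of Theorem 1

Fix a rule. For both members of a pair, let $B_k$ be half the mutual information between $A$ and that pair's switches. These numbers do not depend on the choice of task prior. Independence of the switches gives $\sum_kB_k\le B$. Within a pair it gives $\sum_\omega I_\omega\le2B_k$, so the average of $I_\omega$ over the cores is at most $CB_k\ell^d$.

On a core, $(g_A-f(x))^2\ge\theta^2(1-T)^2$. If $\mathbb ET\le1/2$ on average over the cores, the pair therefore contributes at least $c\pi_k\theta^2$ to the Bayes risk. Put
$$\Theta=\min\{(\lambda W\log n)^{-1},(\lambda B_k\log n)^{-a}\}.$$

If $\Theta\le h^{2\alpha}$, take $\ell=h$ and $\theta=ch^\alpha$. Then (1) gives $\mathbb ET\le1/2$.

Otherwise take
$$\ell=\min\{1,(\lambda B_k\log n)^{-1/(2\alpha+d)}\},\qquad\theta^2=c\,\Theta .$$
We have $h^{2\alpha}<\Theta\le\ell^{2\alpha}$, so $\theta$ is admissible and $\ell>h$. Also $(Nh^d)^{-1}=h^{2\alpha}<(\lambda\log n)^{-1}$, which gives $h\ge r$ for large $n$. Hence (2) applies. Since
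$$\theta^2\lambda(W+B_k\ell^d)\log n\le2c,\qquad \theta^2\ge c/n,$$
the average of (2) over the cores is at most $1/2$ when $c$ is small.

In both cases $\theta^2\gtrsim N^{-a}+\Theta$. Sum over the pairs, and bound the worst-case risk below by the Bayes risk. ∎

## B Patch estimator

### B.1 Standing notation

Work under Assumptions 1–3. Put
$$b=\lceil\beta\rceil-1,\qquad \eta=c_0\delta,\qquad r=(c_1\eta)^{1/\beta}.$$
Choose $c_1$ so small that $r\le h/100$, and that the degree-$b$ Taylor remainders of the charts are at most $\eta/4$ within radius $100r$. The constant $c_0\le1/100$ is fixed below. We have $Nr^d\asymp\lambda$, $h\to0$ and $\eta/r\to0$.

We use two local facts from [1, Lemma 1 and its proof]. For $y\in\mathcal M_k$ and $\varrho\le c$, the set $\mathcal M_k\cap\mathbb B(y,\varrho)$ lies in $\Psi_y(\mathbb B(0,\varrho))$, and its volume is $\asymp\varrho^d$. The bound $\|DG_y(u)\|\le L\|u\|$ gives a third fact.

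**(R)** Along a chart ray $s\mapsto\Psi_y(se)$, with $\|e\|=1$ and $0\le s\le4h$, the speed is at most $1.1$, and the distance from $y$ increases at rate at least $0.9$.

A tilde denotes rounding to a grid of mesh $n^{-C}$. Since $\delta\ge n^{-\beta}$, the rounding error can be made at most $\eta/4$.

A *patch* is a polynomial map $q:\mathbb R^d\to\mathbb R^D$ of degree at most $b$ that is 2-Lipschitz on $\mathbb B(0,8r)$ and has grid coefficients bounded by $C$. There are $n^{O(1)}$ patches. Define the inner and outer tubes
$$\mathsf T(q)=\{z:\operatorname{dist}(z,q(\mathbb B(0,r)))\le\eta\},\qquad
\mathsf T^+(q)=\{z:\operatorname{dist}(z,q(\mathbb B(0,8r)))\le\delta/8\}.$$
The patch *follows* $\mathcal M_k$ if every point of $q(\mathbb B(0,8r))$ is within $\delta/4$ of $\mathcal M_k$.

For $y\in\mathcal M_k$, rounding the Taylor polynomial of $\Psi_y$ gives a patch $q_y$ within $\eta/2$ of $\Psi_y$ on $\mathbb B(0,8r)$. This patch follows $\mathcal M_k$. Its inner tube contains $\mathcal M_k\cap\mathbb B(y,r)$, and its outer tube contains $\mathcal M_k\cap\mathbb B(y,8r)$. Both inclusions also hold after rounding the points.

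### B.2 Auxiliary lemmas

The next bound is of the kind used in [15]. We write $|\cdot|$ for Lebesgue measure.

**Lemma B.1.** Let $p$ be a polynomial map of degree at most $m$ on a ball in $\mathbb R^d$. Suppose $\|p(u_0)\|\ge\tau$ at some point of the ball. Then, for $0<\sigma<\tau$,
$$|\{\|p\|\le\sigma\}|\le4d\,(\sigma/\tau)^{1/m}\,|\{\|p\|<\tau\}| .$$

*Proof.* On a ray from $u_0$, let $J$ be a maximal interval on which $\|p\|<\tau$. Let $E\subset J$ be the set where $\|p\|\le\sigma$. At the endpoint of $J$ nearer to $u_0$, we have $p=\tau e$ for a unit vector $e$.

The Remez inequality states that $\sup_J|P|\le(4|J|/|E|)^m\sup_E|P|$ for real polynomials $P$ of degree at most $m$. Applied to $P=\langle p,e\rangle$, it gives $|E|\le4(\sigma/\tau)^{1/m}|J|$. Moreover,
$$\int_Es^{d-1}ds\le|E|(\sup J)^{d-1},\qquad \int_Js^{d-1}ds\ge|J|(\sup J)^{d-1}/d.$$
Sum over the intervals and integrate in polar coordinates. ∎

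**Lemma B.2.** If $q$ follows no component, then
$$\mathbb P(\tilde X\in\mathsf T(q))\le Cc_0^{1/b^2}r^d/K,$$
with $C$ independent of $c_0$ and $K$.

*Proof.* Put $D_k(u)=\operatorname{dist}(q(u),\mathcal M_k)$ on $\mathbb B(0,8r)$. Let $E_k$ be the part of $\mathcal M_k$ within $2\eta$ of $q(\mathbb B(0,r))$. The probability is at most $(L/K)\sum_k\operatorname{vol}E_k$.

Take a maximal $\eta$-separated subset $\{u_i\}$ of $\{u\in\mathbb B(0,r):D_k(u)\le2\eta\}$. The balls $\mathbb B(q(u_i),4\eta)$ cover $E_k$. The open $\eta/2$-balls about the $u_i$ are disjoint and lie in $\{D_k\le3\eta\}$. Hence
$$\operatorname{vol}E_k\le C|\{D_k\le3\eta\}|.$$

Suppose $y\in E_k$. Then $q(\mathbb B(0,8r))\subset\mathbb B(y,20r)$. Let $P_y$ be the tangent projector at $y$, and put
$$F(z)=(\mathrm{Id}-P_y)(z-y)-G_y(P_y(z-y)).$$
On $\mathbb B(y,40r)$, the map $F$ is 2-Lipschitz and vanishes on $\mathcal M_k$, and $z-F(z)\in\mathcal M_k$. Thus $D_k\le\|F\circ q\|\le2D_k$. Replacing $G_y$ by its Taylor polynomial gives a polynomial map $p$ of degree at most $b^2$ with
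$$D_k-\eta\le\|p\|\le2D_k+\eta .$$

Since $q$ does not follow $\mathcal M_k$, we have $\|p\|\ge\delta/5$ somewhere. Lemma B.1, with $\sigma=7\eta$ and $\tau=\delta/5$, gives
$$|\{D_k\le3\eta\}|\le Cc_0^{1/b^2}|\{D_k<\delta/2\}|.$$
By separation, the sets on the right are disjoint subsets of $\mathbb B(0,8r)$. Sum over $k$. ∎

**The pilot sample.** Choose $c_2$ so that $\mu_k(\mathbb B(y,r/2))\ge c_2r^d$ for all $y\in\mathcal M_k$. Fix $c_0$ so that the bound in Lemma B.2 is at most $c_2r^d/(4K)$.

The first $n_0=\lceil C_2Kr^{-d}\log n\rceil$ covariates are the *pilot points*. Assumption 3 ensures $n_0\le n$. Put $t=n_0c_2r^d/(2K)\asymp\log n$. Apply Chernoff's bound to every patch and to an $r/2$-net of every component. For large $C_2$, the following event $\mathcal E$ has probability at least $1-1/n$:

- for every $k$ and $y\in\mathcal M_k$, the set $\mathcal M_k\cap\mathbb B(y,r)$ holds between $t$ and $Ct$ pilot points;
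- every patch with at least $t$ rounded pilot points in its inner tube follows some component.

A set $\mathcal S$ of pilot points *certifies* $q$ if at least $t$ of their roundings lie in $\mathsf T(q)$. Consider the union of the outer tubes of all certified patches. Let $\mathcal U(\mathcal S,z)$ be the connected component of $z$ in this union, or the empty set if $z$ is not covered.

**Lemma B.3.** On $\mathcal E$, the following hold for every $y_0\in\mathcal M_k$ and every $\mathcal S$.

(i) $\mathcal U(\mathcal S,\tilde y_0)$ contains no rounded point of another component.

(ii) Suppose $2r\le\varrho\le3h$ and $\mathcal S$ includes all pilot points in $\mathcal M_k\cap\mathbb B(y_0,\varrho)$. Then $\mathcal U(\mathcal S,\tilde y_0)$ contains the rounding of every point of $\mathcal M_k\cap\mathbb B(y_0,\varrho+3r)$.

*Proof.* Each certified outer tube lies within $3\delta/8$ of one component. These neighbourhoods of the components are at positive distance from each other, which gives (i).

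For (ii), the patch $q_y$ is certified for every $y\in\mathcal M_k\cap\mathbb B(y_0,\varrho-r)$. Given a target point, follow the chart ray from $y_0$ toward it. Stop on reaching either the target or distance $\varrho-r$. The certified tubes cover this path. By (R), its endpoint $y$ is within $5r$ of the target, whose rounding therefore lies in $\mathsf T^+(q_y)$. ∎

**Regression.** Let $\phi(z)$ list the ambient monomials of degree at most $\lceil\alpha\rceil-1$, and write $\phi_i=\phi(X_i)$. For $\mathcal J\subset[n]$, define
$$\hat f=\operatorname{clip}_{[-1,1]}\Big\{\phi(x)^\top\Big(\mathrm{Id}+\sum_{i\in\mathcal J}\phi_i\phi_i^\top\Big)^{-1}\sum_{i\in\mathcal J}\phi_iY_i\Big\}.$$
The leverage argument below is standard for ridge regression [16].

**Lemma B.4.** Let $r\le\ell\le h$, and let $\mathcal J$ depend only on the covariates and the query. Suppose that, on $\mathcal E$, it includes every example of the query's component within $\ell$ of $x$, and only examples of that component within $2\ell$ of $x$. Then
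$$\mathbb E(\hat f-f(x))^2\lesssim(N\ell^d)^{-1}.$$
The same holds if $\hat f$ is computed from rounded data.

*Proof.* Put $v=(\mathrm{Id}+\sum_{\mathcal J}\phi_i\phi_i^\top)^{-1}\phi(x)$, $\omega_i=v^\top\phi_i$ and $\Lambda=\phi(x)^\top v$. Then
$$\phi(x)-\sum_{\mathcal J}\omega_i\phi_i=v,\qquad \sum_{\mathcal J}\omega_i^2+\|v\|^2=\Lambda .$$
Let $P(z)=\gamma^\top\phi(z)$ be the Taylor polynomial of $f\circ\Psi_x$ at $0$, evaluated at the tangent projection of $z-x$. Then $\|\gamma\|\le C$ and $P(x)=f(x)$. On $\mathcal E$, we also have $|f-P|(X_i)\le C\ell^\alpha$ for $i\in\mathcal J$. The error before clipping is
$$\sum_{\mathcal J}\omega_i\epsilon_i+\sum_{\mathcal J}\omega_i(f-P)(X_i)-\gamma^\top v .$$
Its mean square, given the covariates, is at most $C\Lambda(1+|\mathcal J|\ell^{2\alpha})$. Outside an event of probability $O(1/n)$, we have $|\mathcal J|\le CN\ell^d\le C\ell^{-2\alpha}$. The mean square is then at most $C\Lambda$.

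Partition each component into $O(\ell^{-d})$ cells of diameter at most $\ell$. Define $\Lambda'$ like $\Lambda$, but using exactly the examples in the query's cell. Then $\Lambda'\le C$ always, and $\Lambda\le\Lambda'$ on $\mathcal E$.

By the Sherman–Morrison formula, $\Lambda'/(1+\Lambda')$ is the ridge leverage of the query among all points of its cell, itself included. The leverages in a cell sum to at most $\dim\phi$. Exchangeability of the $n+1$ covariates gives $\mathbb E\Lambda'\lesssim K\ell^{-d}/n$.

The exceptional events contribute $O(1/n)$. For fixed $\mathcal J$, the estimate is $n^{O(1)}$-Lipschitz in the data, so a fine enough grid changes it by at most $1/n$. ∎

**Sketches.** We transmit sets by power sums, as in [17]. Encode $(i,\tilde X_i)$ as a nonzero residue $e_i$ modulo a prime $\mathsf p$, with $n<\mathsf p\le n^{O(1)}$. A set of at most $m\le n$ examples is determined by the sums $\Sigma_j=\sum_i(e_i^j\bmod\mathsf p)$, $j\le m$, because
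$$\prod_i(1-e_iz)\equiv\sum_{l=0}^m\frac1{l!}\Big(-\sum_{j\le m}\frac{\Sigma_jz^j}{j}\Big)^l\pmod{\mathsf p,\ z^{m+1}}. \tag{5}$$
Two parties can merge this sketch by exchanging $O(m\log n)$ bits.

### B.3 Proof of Theorem 2

*Part 1.* Let $\ell=\min\{h,\ r(cW/\log^2n)^{1/d}\}$, so that $\ell\ge3r$. Work on $\mathcal E$, with $x\in\mathcal M_k$.

First sketch all pilot points with $\|\tilde X_i-\tilde x\|\le3r$, and call this set $\mathcal S$. It has $O(K\log n)$ elements. Then, for $j=4,\dots,\lceil\ell/r\rceil$, sketch the pilot points with
$$\tilde X_i\in\mathcal U(\mathcal S,\tilde x),\qquad (j-1)r<\|\tilde X_i-\tilde x\|\le jr,$$
and add them to $\mathcal S$.

By Lemma B.3(i), the added points lie on $\mathcal M_k$. By (R), the $r$-neighbourhood of this shell in $\mathcal M_k$ has volume $O(j^{d-1}r^d)$. The shell is therefore covered by $O(j^{d-1})$ balls of radius $r$, and a sketch of size $O(j^{d-1}\log n)$ suffices.

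We claim that, after step $j$, the set $\mathcal S$ includes every pilot point of $\mathcal M_k$ whose rounded distance to the query is at most $jr$. This holds initially, with $j=3$. If it holds for $j$, apply Lemma B.3(ii) with $\varrho=(j-1)r$. Then $\mathcal U(\mathcal S,\tilde x)$ covers the rounded points of $\mathcal M_k\cap\mathbb B(x,(j+2)r)$, which gives the claim for $j+1$.

At the end, the set
$$\mathcal J=\{i:\tilde X_i\in\mathcal U(\mathcal S,\tilde x),\ \|\tilde X_i-\tilde x\|\le1.5\ell\} \tag{6}$$
satisfies the hypothesis of Lemma B.4. The regression needs $O(1)$ further sums. All sketch sizes are fixed in advance, so the communication is always at most
$$C\big(K+(\ell/r)^d\big)\log^2n\le W.$$
The risk is $O((N\ell^d)^{-1})=O(N^{-a}+\log^2n/(\lambda W))$.

*Part 2.* The advice lists the pairs $(k,q_y)$, for $y$ in an $r$-net of each $\mathcal M_k$. There are $O(Kr^{-d})$ entries, each of $O(\log n)$ bits. Their outer tubes identify the component of every rounded covariate and of the query. Apply Lemma B.4 with $\ell=h$. ∎

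## C Transformers

### C.1 Proof of Theorem 3(a)

We use the sensitivity estimates from the entropy argument of [1]. Attention rows are probability vectors, so each block enlarges the maximum norm of the state by at most a factor $n^{O(1)}$, up to an additive $n^{O(1)}$. All states and logits are therefore bounded by $e^{O(\log^2n)}$.

Softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$. On this bounded set, each block is thus $e^{O(\log^2n)}$-Lipschitz in its input and parameters. There are $O(\log n)$ blocks. Hence errors of size $e^{-C\log^3n}$ in every block change the output by at most $1/n$, for a large enough $C$.

Round the $\nu$ design-dependent parameters to this accuracy, and take them as the advice. Given a split, each party keeps its own sample rows, and both keep a copy of the workspace rows. Feed-forward maps and attention to workspace rows need no communication.

For a uniform head, each party sends the sum of its rows' $\varrho$-dimensional values. For a masked head, each party sends two items per workspace row: the log-sum-exp of the logits of its own rows, and the softmax average of their values. The head's output is a softmax combination of the two averages and the workspace contribution. It is $e^{O(\log^2n)}$-Lipschitz in the transmitted numbers.

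Both parties update the workspace from the rounded messages, so their copies agree. In total they send $O(w)$ numbers, each of $O(\log^3n)$ bits. ∎

### C.2 Computation within a row

Use one workspace row. The embedding stores the index and the rounded data as integers of size $n^{O(1)}$. For integers $z$ and $j$,
$$\mathbb I\{z=j\}=\mathrm{ReLU}(z-j+1)-2\,\mathrm{ReLU}(z-j)+\mathrm{ReLU}(z-j-1).$$
A bounded number of such integers can be packed linearly into one. One feed-forward block of polynomial width can therefore evaluate any polynomially bounded function of $O(1)$ such integers. It can also form any sum of them. Polynomially many of these operations run in parallel, writing to fresh coordinates.

With $O(\log n)$ blocks, each row can do the following.

1. Decode a sketch. Evaluate (5) by repeated squaring, and test every residue as a root.
2. Find all certified patches, by counting.
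3. Decide membership in $\mathcal U(\mathcal S,z)$, by repeatedly squaring the intersection matrix of the certified outer tubes.
4. Evaluate $\hat f$ from its $O(1)$ sums.

A uniform head whose values are scaled by $n+1$ delivers exact sums to every row. In particular, it can broadcast the query.

### C.3 Proof of Theorem 3(b)

*Three uniform layers.* Put $\ell=\min\{h,\ r(cw/(K\log n))^{1/d}\}\ge2r$. The first layer broadcasts $\tilde x$. The second sketches all pilot points within rounded distance $2\ell$ of it. On $\mathcal E$ there are $O(K(\ell/r)^d\log n)$ such points. Each row then decides whether it belongs to (6), and the third layer forms the regression sums. Lemmas B.3 and B.4 give the stated risk.

*Stored geometry.* Write each advice entry from Theorem 2, part 2, as one integer bias. Each row identifies its component from these entries. Only the query and the regression sums are communicated.

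*Unrestricted attention.* Broadcast $\tilde x$. Divide $\mathbb R^D$ into cubes of side $r$, and let $\kappa_i\in\mathbb Z^D$ index the cube containing $\tilde X_i$.

Use one head for each offset $o\in\{-4,\dots,4\}^D$. In this head, row $i$ gives logit $-n\|\kappa_i+o-\kappa_j\|^2$ to sample row $j$, and logit $0$ to the query row. These logits are bilinear in $D+2$ row features. The value of a pilot row is its sketch vector, of length $O(K\log n)$. Other sample rows have value zero, and one extra coordinate marks the query row.

Let $M$ be the number of samples in the selected cube. Up to an error $n^{O(1)}e^{-n}$, the head returns $1/(M+1)$, together with that cube's sketch divided by $M+1$. These numbers lie in a polynomial-size set of rationals spaced at least $(n+1)^{-2}$ apart. Trapezoidal ReLU functions therefore recover them exactly.

On $\mathcal E$, row $i$ thus obtains a set $\mathcal S_i$ of pilot points that includes all those within $3r$ of $X_i$. It computes $\mathcal U_i=\mathcal U(\mathcal S_i,\tilde X_i)$ and sets a pointer:

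- to the query, if $\tilde x\in\mathcal U_i$;
- otherwise to the rounded point of $\mathcal S_i$ in $\mathcal U_i$ that is nearest to $\tilde x$;
- to itself, if there is no such point.

The query points to itself. By Lemma B.3(i), no pointer leaves its component.

Suppose $X_i$ lies on the query's component, within $2h$ of $x$. If $\|X_i-x\|\le6r$, then row $i$ points to the query, by Lemma B.3(ii). Otherwise (R) gives a point of the component that is within $2r$ of $X_i$ and is $1.5r$ closer to $x$. On $\mathcal E$, a pilot point of the component lies within $r$ of that point. It belongs to $\mathcal S_i$, and its rounding belongs to $\mathcal U_i$. The pointer therefore moves at least $r/2-\eta>0$ closer to $x$, so the chain from row $i$ reaches the query.

Now double the pointers $\lceil\log_2(n+1)\rceil$ times, as in [7]. Each doubling uses one head, with logit $-n(\mathrm{ptr}_i-j)^2$ and scalar value $\mathrm{ptr}_j$, followed by exact rounding.

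Let $\mathcal J$ consist of the rows that now point to the query and lie within rounded distance $1.5h$ of it. Lemma B.4 with $\ell=h$ gives risk $O(N^{-a})$. The depth is $O(\log n)$ and the summary width is $O(K\log n)$. ∎
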